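# When do the fixed effects matter for the PPML-lasso? Convergence rates under agreement-level clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breinlich, Corradi, Rocha, Ruta, Santos Silva, and Zylkin (2026) select trade agreement provisions with a plug-in lasso in a three-way gravity model. Their main theorem gives the post-lasso estimator a near-oracle $L_1$ rate despite its incidental parameter bias. We quantify the cost of that bias when errors may be arbitrarily dependent within agreements. We assume a fixed number of periods, bounded regressors, comparable mean flows, and moment, growth, penalty and sparse eigenvalue conditions. The $L_1$ error is then at most of order $(s+D/L)\lambda$, where $s\lambda$ is the near-oracle rate, $L$ is essentially the logarithm of the number of provisions, and $D$ measures how lopsided the agreements are. The index $D$ is at most 2 for country pairs and blocs, but it is large for agreements between a large bloc and one partner. For clusters of similar shape and sufficiently many provisions, the extra term is attained, and the near-oracle rate is guaranteed if and only if $D=O(sL)$. A lasso based on tetrads of flows avoids the extra term and needs only two moments. Suitably tuned, it has the minimax rate when clusters are of comparable size.

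KEY WORDS: Clustering, Gravity Model, Incidental Parameters, Lasso, Minimax Rate.

JEL CLASSIFICATION: C13, C23, C55, F14.

## 1 Introduction

Trade agreements differ along hundreds of dimensions, and variable selection is an attractive way to learn which of these affect trade. Breinlich, Corradi, Rocha, Ruta, Santos Silva, and Zylkin (2026), henceforth BCRRSZ, combine the cluster lasso of Belloni, Chernozhukov, Hansen, and Kozbur (2016) with Poisson pseudo-maximum likelihood (PPML) and three sets of fixed effects. Their Theorem 1 states that the post-lasso estimator keeps the usual near-oracle $L_1$ rate, although three-way PPML has the asymptotic bias found by Weidner and Zylkin (2021).[^1]

When country pairs are independent, this bias has the order of one standard error, so a penalty that dominates the noise should also dominate the bias. However, provisions are assigned to whole agreements, and BCRRSZ accordingly cluster by agreement. A shock shared by the members of an agreement increases both the standard errors and the noise in the estimated fixed effects. The two need not increase in the same proportion.

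In this paper, we show that the outcome depends on the shape of the agreements. We work with short panels, bounded regressors, mean flows of comparable size, and the moment, growth, eigenvalue and penalty conditions of Section 3. We obtain three results.

First, the fixed effects cost the lasso and the post-lasso no more than $D/L$ additional non-zero coefficients (Theorem 1). Here $L$ is the logarithmic factor in the penalty, and $D$ can be computed from the membership lists of the agreements. When the clusters are pairs or blocs, $D\le2$ and the near-oracle rate follows.

Second, the additional term cannot be removed (Theorem 2). If clusters have similar shapes and there are enough provisions, $D=O(sL)$ is necessary and sufficient for the near-oracle rate to hold in all the models we consider. In one example with $N$ countries, the near-oracle rate is $N^{-3/4}$ and the post-lasso error is of order $N^{-1/4}$, ignoring logarithms.

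Third, a different convex estimator has no additional term, even when flows have only two moments (Theorem 3). With a penalty adapted to the sparsity, its logarithmic factor is $\log(3p/s)$, where $s$ of the $p$ provisions matter. No estimator has a better worst-case rate when clusters are of comparable size.

These results relate to two literatures. In the analysis of fixed effects estimators, Fernández-Val and Weidner (2016) and Weidner and Zylkin (2021) derive bias expansions for a fixed number of regressors. Our index $D$ plays a role like that of the ratio between the two panel dimensions in the former paper. Jochmans (2017) and Yang and Zhang (2023) difference out multiplicative fixed effects, and the moment condition behind our third result is theirs. Convex tetrad criteria are used by Graham (2017) for binary links and by Resende, Lecué, Wilner, and Choné (2025) for independent counts. What we add is the treatment of many regressors and clustered pairs.

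In the lasso literature, we follow Bickel, Ritov, and Tsybakov (2009) and Belloni and Chernozhukov (2013) in passing from score and curvature bounds to rates. The factor $\log(p/s)$ is familiar from linear models; see Raskutti, Wainwright, and Yu (2011) and Bellec, Lecué, and Tsybakov (2018). Our main new ingredient is a bound on the incidental parameter bias of all $p$ scores jointly, which does not grow with $p$.

Section 2 describes the clusters, Section 3 presents the results, and Section 4 concludes. All proofs are in the Appendix.

[^1]: The version of BCRRSZ available to us omits the appendices. We take the content of their Theorem 1 from their Section 3.3 and footnote 12, and read "near-oracle" as in Belloni, Chernozhukov, Hansen, and Kozbur (2016, Theorem 1). We therefore cannot compare regularity conditions one by one, and we do not claim that their theorem fails under its own conditions. None of our proofs uses it.

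## 2 The Structure of the Data

We observe $N$ countries over $T\ge2$ periods, with $T$ fixed and $N\to\infty$. The sample contains every ordered pair $e=(i,j)$ with $i\ne j$, and it may contain domestic pairs. Each country gives rise to an exporter node and an importer node. We index the $2N$ nodes by $v$ and write $e\ni v$ when $v$ is an endpoint of $e$. The symbols $c$ and $C$ denote positive constants that do not depend on $N$.

The pairs are partitioned into $G$ known clusters. Cluster $g$ contains $n_g$ pairs, of which $n_{gv}$ involve node $v$. Let $d=\max_{g,v}n_{gv}$ and

$$
H=\frac{\sum_g n_g^2}{N^4},\qquad D=\frac{\sum_{g,v}n_{gv}^3}{\sum_g n_g^2},\qquad D_0=\frac{\big(\sum_{g,v}n_{gv}^2\big)^2}{N^2\sum_g n_g^2}.
$$

The quantity $1/H$ is the effective sample size when dependence within clusters is unrestricted. By the Cauchy–Schwarz inequality, $H\ge c/G\ge c/N^2$ and $D_0\le 2D$. The index $D$ is the average, with weights $n_g^2$, of the ratios illustrated in Table 1.

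**Table 1: Shapes of clusters**

| Cluster | $n_g$ | $\sum_v n_{gv}^3/n_g^2$ |
|---|---|---|
| One ordered pair | $1$ | $2$ |
| All flows within a bloc of $k$ countries | $k(k-1)$ | $2(k-1)/k$ |
| All flows between disjoint groups of sizes $k_1$ and $k_2$ | $2k_1k_2$ | $(k_1/k_2+k_2/k_1)/2$ |

The index $D_0$ appears in our lower bound. We say that clusters have *similar shapes* if $D\le CD_0$. For instance, if all clusters are of the third type with common $k_1$ and $k_2$, then $D_0\sim D+1$.

**Example 1.** Divide the countries into groups of size $k$, where $k\to\infty$ and $k=o(N)$. For every two groups, let each member of one of them sign its own agreement with the whole of the other. Pairs inside a group are clusters of size one. Then $d=k$, $H\sim2k/N^2$ and $D\sim D_0\sim k/2$.

## 3 Determining When the Fixed Effects Matter

### 3.1 The Gravity Model

We condition on the regressors and the fixed effects. Flows $y_{ijt}\ge0$ satisfy

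$$
\mathrm E\,y_{ijt}=\mu_{ijt}=\exp(x_{ijt}'\beta^0+\alpha_{it}+\gamma_{jt}+\eta_{ij}),\tag{1}
$$

where $\beta^0\in\mathbb R^p$ has at most $s$ non-zero entries and $1\le s\le p$. Write $\mu_{ijt}(\cdot)$ for the right side of (1) at arbitrary parameter values, and let

$$
\mathcal L(\beta)=\inf_{\alpha,\gamma,\eta}\frac1{N^2}\sum_{i,j,t}\big(\mu_{ijt}(\cdot)-y_{ijt}\log\mu_{ijt}(\cdot)\big).
$$

The PPML-lasso $\widehat\beta$ minimizes $\mathcal L(\beta)+\sum_k\lambda_k|\beta_k|$. The post-lasso $\widetilde\beta$ minimizes $\mathcal L$ over the variables selected by $\widehat\beta$. Up to normalization, these are the estimators of BCRRSZ.

Let $\tilde x_{ijtk}$ be the residual from the $\mu$-weighted regression of the $k$th regressor on the three sets of fixed effects. The leading term of the score is

$$
S_k^0=\frac1{N^2}\sum_{i,j,t}\tilde x_{ijtk}(y_{ijt}-\mu_{ijt}),
$$

and we write $\sigma_k$ for its standard deviation. The Gram matrix $\Sigma$ is defined by

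$$
w'\Sigma w=\min_{\alpha,\gamma,\eta}\frac1{N^2}\sum_{i,j,t}(x_{ijt}'w-\alpha_{it}-\gamma_{jt}-\eta_{ij})^2 .
$$

### 3.2 The Rate of the Plug-in Lasso

Fix a sequence $\rho_N\to0$ in $(0,1)$ and set

$$
L=\log(2p/\rho_N),\qquad\lambda=\sqrt{HL},\qquad\bar s=s+D/L .
$$

The near-oracle $L_1$ rate is $s\lambda$.

**Assumption 1 (Data).** Flows are independent across clusters. We have $|x_{ijtk}|\le1$ and $c\le\mu_{ijt}\le C$. For some $q\ge3$ and $c_d>0$, $\mathrm E\,y_{ijt}^q\le C$ and $d=O(N^{1-2/q-c_d})$.

**Assumption 2 (Growth).** $\bar s\lambda\to0$, $dL/N\to0$, and $L\max_gn_g^2/\sum_gn_g^2\to0$.

**Assumption 3 (Sparse eigenvalues).** There are integers $m$ with $m/\bar s\to\infty$ such that $c\|w\|_2^2\le w'\Sigma w\le C\|w\|_2^2$ whenever $w$ has at most $m$ non-zero entries.

**Assumption 4 (Penalty).** For constants $c_\lambda>1$ and $M_0\ge1$, with probability approaching one, $\lambda_k\ge c_\lambda\sigma_k\sqrt{2L}$ and $\lambda/M_0\le\lambda_k\le M_0\lambda$ for all $k$.

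These conditions allow zero flows, heteroskedasticity, unequal clusters, and any dependence within a cluster. The first part of Assumption 2 says only that the $L_1$ bound below tends to zero.

**Theorem 1.** *Under Assumptions 1–4, the following holds with probability approaching one. The lasso and post-lasso exist, the lasso selects at most $C\bar s$ variables, and both $\beta=\widehat\beta$ and $\beta=\widetilde\beta$ satisfy*

$$
\|\beta-\beta^0\|_1\le C\Big(s+\frac DL\Big)\sqrt{HL},\qquad\|\beta-\beta^0\|_2^2\le CH\,(sL+D).
$$

With independent pairs, $D=2$ and the $L_1$ rate is $s\sqrt L/N$. The moment and growth conditions then reduce to three moments, $L=o(N)$ and $s\sqrt L=o(N)$.

The theorem rests on the following description of the score $S=-\nabla\mathcal L(\beta^0)$.

**Proposition 1.** *Under Assumption 1 and $d\log p=o(N)$, there is a non-random array $b$ with $N^{-2}\sum_{i,j,t}b_{ijt}^2\le CDH$ such that*

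$$
\max_k\Big|S_k-S^0_k+\frac1{N^2}\sum_{i,j,t}\tilde x_{ijtk}b_{ijt}\Big|=o_P\big(\sqrt{H\log2p}\big).
$$

Estimating the fixed effects thus acts like omitting one regressor $b$. The bias may exceed the penalty for some provisions, but Assumption 3 limits how many provisions can be strongly correlated with $b$.

The plug-in penalty can be made feasible as follows. Take a preliminary estimate $\check\beta$, refit the fixed effects, and call the fitted means $\check\mu$. Let $\check x$ be the analogue of $\tilde x$ with weights $\check\mu$, and set

$$
\widehat\sigma_k^2=\frac1{N^4}\sum_g\Big(\sum_{e\in g}\sum_t\check x_{etk}(y_{et}-\check\mu_{et})\Big)^2 .
$$

**Proposition 2.** *Let Assumptions 1–3 hold. If $\|\check\beta-\beta^0\|_1=o_P(1)$, then $\max_k|\widehat\sigma_k-\sigma_k|=o_P(\sqrt H)$. If also $\min_k\sigma_k\ge c\sqrt H$, the plug-in weights*

$$
\lambda_k=c'\,\widehat\sigma_k\,\Phi^{-1}\big(1-\rho_N/(2p)\big)
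$$

*satisfy Assumption 4 for every fixed $c'>1$. One valid $\check\beta$ is the lasso with a common penalty $\lambda'$ such that $\lambda'/\lambda\to\infty$ and $\bar s\lambda'\to0$.*

### 3.3 The Limits of the Near-Oracle Property

We next show that the term in $D$ reflects the actual behavior of the estimators.

**Theorem 2.** *Fix $M_0$. Take any sequence of clusterings and of $(p,s,\rho_N)$ satisfying Assumption 2, with $d=O(N^{1-c})$, $D_0/L\to\infty$ and $p\ge D_0/L$. There are models with $T=2$, $\beta^0=0$, bounded flows, and provision dummies common to all pairs in a cluster, for which:*

*(i) Assumptions 1 and 3 hold, and $\sigma_k=(1/8+o(1))\sqrt H$ uniformly in $k$;*

*(ii) for any penalty satisfying Assumption 4 with this $M_0$, with probability approaching one,*

$$
\min\big\{\|\widehat\beta-\beta^0\|_1,\ \|\widetilde\beta-\beta^0\|_1\big\}\ge c\,\frac{D_0}L\,\lambda .
$$

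By (i) and Proposition 2, the result covers the feasible plug-in penalty. In the construction, each agreement receives a shock in one of the two periods, and some provisions are weakly correlated with the timing of that shock.

**Corollary 1.** *Suppose Assumption 2 holds, clusters have similar shapes, $d=O(N^{1-c})$ and $p\ge D_0/L$. Then the post-lasso has $L_1$ error $O_P(s\lambda)$ for all models and penalties satisfying Assumptions 1, 3 and 4 if and only if $D=O(sL)$. The same is true of the lasso.*

Sufficiency is Theorem 1. Necessity follows from Theorem 2 along a subsequence on which $D/(sL)\to\infty$.

In Example 1, take $k=\sqrt N$, $p=N$, $\rho_N=1/\log N$ and $s$ fixed. The near-oracle rate is $N^{-3/4}\sqrt{\log N}$. By Theorems 1 and 2, the worst-case error of the plug-in post-lasso has exact order $N^{-1/4}/\sqrt{\log N}$.

### 3.4 The Tetrad Lasso

A tetrad $\theta=(i,i',j,j')$ consists of the pairs $e_1=(i,j)$, $e_2=(i,j')$, $e_3=(i',j')$ and $e_4=(i',j)$. We call it *admissible* if these pairs are observed and belong to four different clusters. Write $\Delta_\theta x_t=x_{e_1t}-x_{e_2t}+x_{e_3t}-x_{e_4t}$, and for $t\ne t'$ let

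$$
P_{\theta tt'}=y_{e_1t}\,y_{e_2t'}\,y_{e_3t}\,y_{e_4t'},\qquad\ddot x_{\theta tt'}=\Delta_\theta x_t-\Delta_\theta x_{t'} .
$$

For an admissible tetrad the four factors are independent, so (1) gives

$$
\mathrm EP_{\theta tt'}=\exp(\ddot x_{\theta tt'}'\beta^0)\,\mathrm EP_{\theta t't}.\tag{2}
$$

This is the differencing argument of Jochmans (2017) and Yang and Zhang (2023), restricted so that it remains valid under clustering. We define the tetrad lasso as a minimizer of the convex function

$$
\frac1{N^4}\sum_{\theta\text{ admissible}}\ \sum_{t\ne t'}P_{\theta tt'}\log\big(1+\exp(-\ddot x_{\theta tt'}'\beta)\big)+\lambda_0\|\beta\|_1 .\tag{3}
$$

This is a weighted logit lasso. To reduce its size, one may keep each tetrad independently with probability $N^{-2}$ and multiply the retained terms by $N^2$. About $N^2$ tetrads then remain. Let $L_s=\log(3p/s)$.

**Theorem 3.** *Let Assumption 1 hold with its last sentence weakened to $\mathrm Ey_{ijt}^2\le C$ and $d=o(N)$. Let Assumption 3 hold with $s$ in place of $\bar s$. Suppose $s\sqrt{H\log2p}\to0$, and let $\lambda_0>0$ be non-random with $s\lambda_0\to0$.*

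*(i) With probability at least $1-CHL_s/\lambda_0^2-o(1)$, the tetrad lasso $\beta$, with or without subsampling, exists, selects at most $Cs$ variables, and satisfies*

$$
\|\beta-\beta^0\|_1\le Cs\lambda_0,\qquad\|\beta-\beta^0\|_2\le C\sqrt s\,\lambda_0 .
$$

*(ii) The same holds for the PPML-lasso and post-lasso with common penalty $\lambda_0$ if, in addition, Assumption 1 holds in full, $d\log p=o(N)$ and $D=O(sL_s)$.*

Taking $\lambda_0$ to be a large multiple of $\sqrt{HL_s}$ gives the rate $s\sqrt{HL_s}$ at any prescribed confidence level. Part (i) places no further condition on $D$. When $H\le C/G$, as for clusters of comparable size, the next result shows that this rate is minimax.

**Proposition 3.** *Suppose $p\to\infty$, $s\le p/8$, $s\sqrt{H\log2p}\to0$ and $d=O(N^{1-c})$. There is a finite family of models with common regressors, satisfying Assumption 1 and Assumption 3 with $s$ in place of $\bar s$, with the following property. For large $N$, every estimator has $L_1$ error at least $cs\sqrt{L_s/G}$ with probability at least $1/2$ in some member of the family.*

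### 3.5 Discussion and caveats

Our conditions exclude some features of actual trade data. Mean flows must be of comparable size, and Assumption 3 rules out perfectly collinear provisions, which occur in the data of BCRRSZ. The condition $\sigma_k\ge c\sqrt H$ in Proposition 2 can fail for rare provisions, or when dependence within large clusters is weak.

Theorem 2 concerns the worst case and says nothing about the size of the bias in a particular application. Finally, Theorem 3 gives the order of the penalty but no data-driven constant. Attaining the factor $L_s$ uses knowledge of $s$, whereas a penalty of order $\sqrt{H\log3p}$ does not.

## 4 Conclusions

Under our conditions, three-way fixed effects cost the plug-in PPML-lasso at most $D/L$ additional coefficients, and this cost is attained for clusters of similar shape. It does not affect the rate for independent pairs or for blocs, but it can dominate when agreements link large blocs to single partners. Since $D$ depends only on membership, it can be computed before any model is estimated. When it is large, the tetrad lasso retains the near-oracle rate.

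## Appendix A: Preliminary Results

Let $\mathbb V=\{u\in\mathbb R^T:\sum_tu_t=0\}$, with Euclidean norm $|\cdot|$. Subtracting time averages from the regressors changes neither $\mathcal L$, $\Sigma$ nor (3). We therefore regard $x_e$ as a $T\times p$ matrix with columns $x_{ek}\in\mathbb V$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

For a function $Z$ of independent blocks, let $Z^g$ be its value after block $g$ is replaced by an independent copy, and put

$$
\mathcal V(Z)=\sum_g\mathrm E\|Z-Z^g\|_\infty^2 .
$$

The first lemma is a martingale form of Nemirovski's inequality.

**Lemma 1.** *If $Z\in\mathbb R^J$ is square integrable and $r\ge2$, then $\mathrm E\|Z-\mathrm EZ\|_r^2\le(r-1)J^{2/r}\mathcal V(Z)$. In particular, $\|Z-\mathrm EZ\|_\infty=O_P(\sqrt{\mathcal V(Z)\log2J})$.*

*Proof.* The function $F=\|\cdot\|_r^2$ satisfies $F(u+w)\le F(u)+\nabla F(u)'w+(r-1)F(w)$; see Dümbgen, van de Geer, Veraar, and Wellner (2010). Apply this along the Doob martingale of $Z$. The linear terms have mean zero, and the $g$th increment is a conditional expectation of $Z-Z^g$. Jensen's inequality and $\|\cdot\|_r\le J^{1/r}\|\cdot\|_\infty$ give the first claim. For the second, take $r=2\log3J$. ∎

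Call a symmetric random matrix $\Gamma$ *regular* if $c\Sigma\preceq\mathrm E\Gamma\preceq C\Sigma$ and $\mathcal V(\Gamma)\le CH$.

**Lemma 2.** *Suppose Assumption 3 holds and $\bar s\sqrt{H\log2p}\to0$. If $\Gamma$ is regular, then uniformly in $w$,*

$$
c\|w\|_2^2-o_P(1)\|w\|_1^2/\bar s\ \le\ w'\Gamma w\ \le\ C\|w\|_2^2+o_P(1)\|w\|_1^2/\bar s .
$$

*The same is true with $s$ in place of $\bar s$ throughout.*

*Proof.* We use Maurey's sampling argument, as in Oliveira (2016). Let the quadratic form of a symmetric matrix $B$ be non-negative on $m$-sparse vectors. Average $m$ independent vectors, each equal to $\|w\|_1\operatorname{sign}(w_k)$ times the $k$th unit vector with probability $|w_k|/\|w\|_1$. Taking the expectation of the form at this average gives

$$
(m-1)\,w'Bw\ge-\|w\|_1^2\max_kB_{kk}.
$$

The choices $B=\Sigma-cI$ and $B=CI-\Sigma$ prove the claim for $\Sigma$, and hence for $\mathrm E\Gamma$. By Lemma 1, $\|\Gamma-\mathrm E\Gamma\|_\infty=o_P(1/\bar s)$. ∎

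Sums over $\theta$ run over admissible tetrads.

**Lemma 3.** *Let $d=o(N)$.*

*(i) For large $N$, $\Sigma\preceq N^{-4}\sum_\theta(\Delta_\theta x)'(\Delta_\theta x)\preceq16\Sigma$.*

*(ii) If $Z_\theta$ depends only on the flows in $\theta$ and $\mathrm E\|Z_\theta\|_\infty^2\le C$, then $\mathcal V(N^{-4}\sum_\theta Z_\theta)\le CH$. This remains true under the subsampling of Section 3.4.*

*Proof.* (i) Let $h_e$ be the least squares residual of $x_ew$ on the fixed effects, and put $h_e=0$ for unobserved pairs. Then $\sum_e|h_e|^2=N^2w'\Sigma w$, and $\Delta_\theta xw=\Delta_\theta h$ on admissible tetrads. The upper bound follows from $|\Delta_\theta h|^2\le4\sum_{l=1}^4|h_{e_l}|^2$.

Since $h$ has zero row and column sums, the sum of $|\Delta_\theta h|^2$ over all $N^4$ tetrads is $4N^2\sum_e|h_e|^2$. Given an observed pair in one position, at most $3N$ completions contain an unobserved pair. At most $dN$ completions put any two specified positions in the same cluster. Inadmissible tetrads therefore contribute at most $144\,dN\sum_e|h_e|^2$, which gives the lower bound.

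(ii) Cluster $g$ meets at most $4n_gN^2$ tetrads. By Minkowski's inequality, resampling it changes the average by at most $Cn_g/N^2$ in root mean square.

Under subsampling, the sum of $N^{-2}\|Z_\theta\|_\infty$ over retained tetrads meeting $g$ has second moment at most $C(n_g^2+n_g)/N^4$. Each retention indicator is a further block, contributing at most $CN^{-6}$. These contributions total at most $CN^{-2}\le CH$. ∎

The next lemma is deterministic.

**Lemma 4.** *Let $Q$ be convex and differentiable on $\mathbb R^p$, and put $S=-\nabla Q(0)$ and $\mathcal D(w)=Q(w)-Q(0)+S'w$. Let $\lambda>0$ and $\bar s,M\ge1$. Suppose $\beta^0$ has at most $\bar s$ non-zero entries, $0\le\lambda_k\le M\lambda$, and*

*(a) $|S'w|\le\sum_k(\lambda_k-\lambda/M)|w_k|+M\lambda\sqrt{\bar s}\,\|w\|_2$ for all $w$;*

*(b) $\mathcal D(w)\ge\|w\|_2^2/M-\epsilon\|w\|_1^2/\bar s$ whenever $\|w\|_1\le1$;*

*(c) $Q(\delta+w)-Q(\delta)-\nabla Q(\delta)'w\le M\|w\|_2^2+\epsilon\|w\|_1^2/\bar s$ for all $\delta,w$.*

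*If $\epsilon$ and $\bar s\lambda$ are small enough in terms of $M$, the lasso and post-lasso for the criterion $Q(\beta-\beta^0)$ exist. All solutions have at most $C\bar s$ non-zero entries, $L_1$ error at most $C\bar s\lambda$, and $L_2$ error at most $C\sqrt{\bar s}\lambda$, where $C$ depends only on $M$.*

*Proof. Lasso.* Let $F(\delta)=Q(\delta)-Q(0)+\sum_k\lambda_k(|\beta_k^0+\delta_k|-|\beta^0_k|)$. The last sum is at least $\sum_k\lambda_k|\delta_k|-2M\lambda\sqrt{\bar s}\|\delta\|_2$. By (a), $F(\delta)\le0$ implies

$$
\mathcal D(\delta)+\lambda\|\delta\|_1/M\le3M\lambda\sqrt{\bar s}\,\|\delta\|_2 .\tag{4}
$$

Suppose also that $\|\delta\|_1\le19M^4\bar s\lambda$, which is at most 1. For small $\epsilon$, (b) bounds the left side of (4) below by $\|\delta\|_2^2/M+\lambda\|\delta\|_1/(2M)$. Hence $\|\delta\|_2\le3M^2\sqrt{\bar s}\lambda$ and $\|\delta\|_1\le18M^4\bar s\lambda$.

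The convex set $\{F\le0\}$ thus contains zero and misses the $L_1$ sphere of radius $19M^4\bar s\lambda$, so it lies inside that sphere. Minimizers $\widehat\delta$ therefore exist and obey these bounds. By (4), $\mathcal D(\widehat\delta)\le C\bar s\lambda^2$.

*Sparsity.* Convexity gives $Q(\widehat\delta+w)\ge Q(0)-S'(\widehat\delta+w)$. With (c), this yields

$$
-(\nabla Q(\widehat\delta)+S)'w\le\mathcal D(\widehat\delta)+M\|w\|_2^2+\epsilon\|w\|_1^2/\bar s .
$$

Suppose at least $J=\lceil C_1\bar s\rceil$ variables are selected. Put $w_k=t\lambda\operatorname{sign}(\widehat\beta_k)$ on $J$ of them and $w_k=0$ elsewhere, with $t=1/(4M^2)$. On these coordinates, $-\nabla_kQ(\widehat\delta)=\lambda_k\operatorname{sign}(\widehat\beta_k)$. If $\epsilon J/\bar s\le M$, then (a) gives

$$
tJ/M-Mt\sqrt{\bar sJ}\le C\bar s+2Mt^2J=C\bar s+tJ/(2M).
$$

This is impossible if we take $C_1$ large and then $\epsilon$ small.

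*Post-lasso.* A feasible $\delta$ has at most $C\bar s$ non-zero entries. Thus $\|\delta\|_1\le C\sqrt{\bar s}\|\delta\|_2$ and $|S'\delta|\le C\lambda\sqrt{\bar s}\|\delta\|_2$. Also, $Q(\widehat\delta)-Q(0)\le M\lambda\|\widehat\delta\|_1\le C\bar s\lambda^2$. If $Q(\delta)\le Q(\widehat\delta)$ and $\|\delta\|_1\le1$, then (b) gives

$$
\|\delta\|_2^2/(2M)\le C\bar s\lambda^2+C\lambda\sqrt{\bar s}\,\|\delta\|_2 .
$$

Hence $\|\delta\|_2\le C\sqrt{\bar s}\lambda$ and $\|\delta\|_1\le C\bar s\lambda<1$. The feasible sublevel set is convex and contains $\widehat\delta$, so all of it satisfies these bounds. ∎

## Appendix B: The Fixed Effects and the Score

Throughout this appendix, Assumption 1 holds and $d\log p=o(N)$.

### B.1 Removing the pair effects

We concentrate out $\eta$ as in Weidner and Zylkin (2021). Define

$$
Y_e=\sum_ty_{et},\qquad\pi_e=\mu_e/\mathrm EY_e,\qquad\xi_e=y_e-Y_e\pi_e\in\mathbb V,\qquad\zeta_e=Y_e-\mathrm EY_e .
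$$

Both $\xi_e$ and $\zeta_e$ have mean zero. Let $\pi_e(u)$ be the probability vector proportional to $(\pi_{et}\exp u_t)_t$, and let $V_e(u)$ be its Jacobian, with $V_e=V_e(0)$. The symmetric matrix $V_e(u)$ is Lipschitz in $u$ and satisfies $0\preceq V_e(u)\preceq I$. For some $c_1>0$, $V_e(u)\succeq c_1I$ on $\mathbb V$ whenever $|u|\le2$.

For $f\in\mathbb V^{2N}$, let $f_e$ be the sum of $f_v$ over the two endpoints of $e$. Put $\|f\|_{(r)}=((2N)^{-1}\sum_v|f_v|^r)^{1/r}$, with the maximum for $r=\infty$. Call $f$ *normalized* if its sums over exporter nodes and over importer nodes agree. For an array $(u_e)$, the node averages $\bar u_v=N^{-1}\sum_{e\ni v}u_e$ are normalized. For normalized $f$, expanding the square and removing domestic pairs gives

$$
\sum_e|f_e|^2\ge(N-2)\sum_v|f_v|^2.\tag{5}
$$

Up to an additive constant, $\mathcal L(\beta^0+\delta)$ equals the finite convex function

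$$
Q(\delta)=\inf_f\frac1{N^2}\sum_e\ell_e(x_e\delta+f_e),\qquad\ell_e(u)=Y_e\log\sum_t\pi_{et}\exp u_t-y_e'u .
$$

**Lemma 5.** *Suppose numbers $Y_e\ge0$ satisfy, for constants $c_0,K>0$:*

*(G1) $\bar Y_v\ge c_0$ for all $v$, and $N^{-1}\sum_eY_e|f_e|^2\ge c_0\sum_v|f_v|^2$ for all normalized $f$;*

*(G2) $N^{-1}\sum_{e\ni v}(Y_e-K)_+\le c_0c_1/2$ for all $v$.*

*Let $W_e$ be symmetric operators on $\mathbb V$ with $c_1Y_eI\preceq W_e\preceq Y_eI$. For every $\mathbb V$-valued array $u$, the system $N^{-1}\sum_{e\ni v}W_ef_e=\bar u_v$ has a unique normalized solution, and $\|f\|_{(r)}\le C\|\bar u\|_{(r)}$ for $2\le r\le\infty$.*

*Proof.* By (G1), the system is a symmetric operator on normalized arrays with eigenvalues at least $c_0c_1$. This gives existence, uniqueness and the case $r=2$. Isolating $f_v$ in its own equation gives

$$
c_0c_1|f_v|\le|\bar u_v|+2K\|f\|_{(2)}+\sum_{v'}Z_{vv'}|f_{v'}|,
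$$

where $Z_{vv'}=(Y_e-K)_+/N$ if $e$ joins $v$ and $v'$, and $Z_{vv'}=0$ otherwise. The row and column sums of $Z$ are at most $c_0c_1/2$, and so is its norm on every $\ell_r$. Take norms, absorb the last term, and use $\|\bar u\|_{(2)}\le\|\bar u\|_{(r)}$. ∎

By (5), the lemma applies with $\mathrm EY_e$ in place of $Y_e$, for suitable constants. After time averages are removed, $\tilde x_{ek}=x_{ek}-f_e$, where $f$ solves the system with $W_e=(\mathrm EY_e)V_e$ and $u_e=W_ex_{ek}$. Consequently,

$$
|\tilde x_{ek}|\le C,\qquad\sum_{e\ni v}(\mathrm EY_e)V_e\tilde x_e=0,\qquad\Sigma\preceq\frac1{N^2}\sum_e\tilde x_e'\tilde x_e\preceq C\Sigma.\tag{6}
$$

The last relation holds because the weighted and unweighted norms are equivalent. We also have $S^0=N^{-2}\sum_e\tilde x_e'\xi_e$, so $\sigma_k\le C\sqrt H$.

Replacing $x$ by $\tilde x$ leaves $Q$ unchanged. Put $\Gamma_1=N^{-2}\sum_eY_e\tilde x_e'\tilde x_e$, which is regular by (6). The function $Q(\delta)-\delta'\Gamma_1\delta/2$ is an infimum of concave functions, and hence concave. Since $Q$ is convex, it is differentiable, and

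$$
Q(\delta+w)-Q(\delta)-\nabla Q(\delta)'w\le w'\Gamma_1w/2 .\tag{7}
$$

### B.2 The leading term

Let $S^0_{gk}$ be the contribution of cluster $g$ to $S^0_k$.

**Lemma 6.** *Let Assumption 2 also hold. With probability approaching one, $|S^0_k|\le\sigma_k\sqrt{2L}+o(\lambda)$ uniformly in $k$. Moreover, $\max_k|(\sum_g(S^0_{gk})^2)^{1/2}-\sigma_k|=o_P(\sqrt H)$.*

*Proof.* Choose $K_N\to\infty$ such that $K_N^4L\max_gn_g^2/\sum_gn_g^2\to0$. Split $\xi_e$ according to whether $Y_e\le K_N$, and center both parts. This gives $S^0_{gk}=A_{gk}+B_{gk}$ with

$$
|A_{gk}|\le CK_Nn_g/N^2,\qquad\sum_g\mathrm E\max_kB_{gk}^2\le CH/K_N ,
$$

where the second bound uses the third moments.

By Lemma 1, $\max_k|\sum_gB_{gk}|=o_P(\lambda)$. The standard deviation $\sigma_k^A$ of $\sum_gA_{gk}$ is $\sigma_k+o(\sqrt H)$. By Bernstein's inequality, except with probability $2\exp(-L)=\rho_N/p$,

$$
\Big|\sum_gA_{gk}\Big|\le\sigma_k^A\sqrt{2L}+CLK_N\max_gn_g/N^2 .
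$$

The last term is $o(\lambda)$, and a union bound proves the first claim.

For the second claim, Lemma 1 gives

$$
\max_k\Big|\sum_gA_{gk}^2-(\sigma_k^A)^2\Big|=O_P\Big(K_N^2N^{-4}\sqrt{L\textstyle\sum_gn_g^4}\Big)=o_P(H).
$$

Since $\max_k\sum_gB_{gk}^2=o_P(H)$, the triangle inequality completes the proof. ∎

### B.3 Estimating the fixed effects

Let $\tau=N^{2/q+c_d/2}$. Replace $y_{et}$ by $y_{et}1\{Y_e\le\tau\}+\tau I_{et}$, where the $I_{et}$ are Bernoulli variables, independent of each other and of the data, with means $\mathrm E[y_{et}1\{Y_e>\tau\}]/\tau\le C\tau^{-q}$. The new flows have the same means and satisfy Assumption 1. They all equal the old flows except with probability $CN^2\tau^{-q}\to0$.

In proving statements that hold with probability approaching one, we may therefore assume

$$
Y_e\le C\tau,\qquad\tau d/N=O(N^{-c_d/2}).\tag{8}
$$

Lemma 6 and $\sigma_k$ continue to refer to the original flows.

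**Lemma 7.** *There are constants $c_0,K$ and a sequence $\nu_N\to0$ for which the following event $\mathcal G$ has probability $1-O(N^{-10})$: (G1) and (G2) hold, and*

*(G3) $|\bar\xi_v|\le\nu_N$ and $|N^{-1}\sum_{e\ni v}\zeta_eV_e\tilde x_{ek}|\le\nu_N$ for all $v$ and $k$.*

*Proof.* By the Paley–Zygmund inequality, $\mathrm E\min(Y_e,1)\ge c$. For the second part of (G1), it suffices to consider real-valued $f$. The quadratic forms $N^{-1}\sum_{e\in g}\min(Y_e,1)f_e^2$ are independent, non-negative, and of norm at most $2d/N$. By (5), their expected sum has smallest eigenvalue at least $c$ on normalized arrays.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent positive semidefinite $J\times J$ matrices of norm at most $R$, whose expected sum has smallest eigenvalue $\kappa$, the smallest eigenvalue of the sum exceeds $\kappa/2$ except with probability $J\exp(-\kappa/(8R))$. Here that probability is at most $2N\exp(-cN/d)$.

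Next consider node averages of $Y_e$, of $\xi_e$, or of $(Y_e-K')_+$ for a non-random $K'\ge0$. Each is a sum of independent terms bounded by $C\tau d/N$, with total variance at most $Cd/N$. By (8) and Bernstein's inequality, each is within $N^{-c}$ of its mean except with probability $C\exp(-N^c)$, for small $c$. Since $\mathrm E(Y_e-K)_+\le C/K$, this gives the rest of (G1), (G2) for large $K$, and the first part of (G3).

Finally, let $K'=(N/(d\log(pN)))^{1/5}\to\infty$ and write $Y_e=\min(Y_e,K')+(Y_e-K')_+$. By the preceding paragraph, the centered second part contributes at most $C/K'+CN^{-c}$ to the last average in (G3), for all $k$ at once. By Hoeffding's inequality, the centered first part contributes more than $1/K'$ with probability at most $C\exp(-cK'\log(pN))$. Take a union bound over $v$ and $k$. ∎

**Lemma 8.** *On $\mathcal G$, for large $N$ and $\|\delta\|_1\le c$, the infimum defining $Q(\delta)$ is attained at a unique normalized $\widehat f(\delta)$, and $\|\widehat f(\delta)\|_{(\infty)}\le C(\nu_N+\|\delta\|_1)$. Moreover, $\widehat f=\widehat f(0)$ satisfies $\|\widehat f\|_{(r)}\le C\|\bar\xi\|_{(r)}$ for $2\le r\le\infty$.*

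*Proof.* With $h_e=x_e\delta$, the first-order conditions are

$$
\frac1N\sum_{e\ni v}Y_eV_e(h_e)f_e=\frac1N\sum_{e\ni v}\big(y_e-Y_e\pi_e(h_e)-Y_eR_e\big),
$$

where $R_e=\pi_e(h_e+f_e)-\pi_e(h_e)-V_e(h_e)f_e=O(|f_e|^2)$. By (G2), $\bar Y_v\le C$, so the right side is bounded by $C(\nu_N+\|\delta\|_1+\|f\|_{(\infty)}^2)$.

Inverting the left side by Lemma 5 defines a continuous map of a ball of radius $C(\nu_N+\|\delta\|_1)$ into itself. Brouwer's theorem gives a solution. It is the unique normalized minimizer, because the objective is convex and has a positive definite Hessian there.

When $\delta=0$, it solves the system of Lemma 5 with $u=\xi$ and $W_e=Y_e\int_0^1V_e(t\widehat f_e)\,dt$. This gives the last claim. ∎

On $\mathcal G$, the residuals $r_e=y_e-Y_e\pi_e(\widehat f_e)$ have zero node sums, and

$$
S=N^{-2}\sum_ex_e'r_e=N^{-2}\sum_e\tilde x_e'r_e .
$$

### B.4 Proof of Proposition 1

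Set $\widehat f=0$ outside $\mathcal G$, and define

$$
B_e=\zeta_eV_e\widehat f_e+Y_e\big(\pi_e(\widehat f_e)-\pi_e-V_e\widehat f_e\big),\qquad U=\frac1{N^2}\sum_e\tilde x_e'B_e,\qquad b_e=\mathrm EB_e .
$$

The orthogonality in (6) shows that $S=S^0-U$ on $\mathcal G$. By Lemma 1, it is enough to prove

$$
N^{-2}\sum_e|b_e|^2\le CDH,\qquad\mathcal V(U)=o(H).\tag{9}
$$

Write $\omega_{gv}=n_{gv}/N$ and $\Omega_g=N^{-1}\sum_v\omega_{gv}^3$. Then $\sum_g\omega_{gv}\le1$, $\Omega_g\ge N^{-4}$ and $\sum_g\Omega_g=DH$.

*Step 1: the quadratic part of $b$.* By (8), $\mathrm E|\xi_e|^4\le C\tau$ and $\tau\omega_{gv}\le C$. Independence and the Cauchy–Schwarz inequality give

$$
\mathrm E|\bar\xi_v|^4\le C\Big(\sum_g\omega_{gv}^2\Big)^2+C\tau\sum_g\omega_{gv}^4\le C\sum_g\omega_{gv}^3 .
$$

Thus $\mathrm E\|\widehat f\|_{(4)}^4\le CDH$ by Lemma 8. The second term of $B_e$ is bounded by $CY_e|\widehat f_e|^2$, and

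$$
N^{-2}\sum_e\big(\mathrm EY_e|\widehat f_e|^2\big)^2\le CN^{-2}\sum_e\mathrm E|\widehat f_e|^4\le CDH .
$$

*Step 2: resampling one cluster.* Fix $g$, let $\mathcal G^g$ be the event $\mathcal G$ for the resampled data, and put $h=\widehat f-\widehat f^g$. On $\mathcal G\cap\mathcal G^g$ we have $r_e-r_e^g=u_e-W_eh_e$, where

$$
u_e=y_e-y_e^g-(Y_e-Y_e^g)\pi_e(\widehat f_e^g),\qquad W_e=Y_e\int_0^1V_e(\widehat f_e^g+th_e)\,dt .
$$

The array $u$ vanishes outside $g$, and $|u_e|\le C(Y_e+Y^g_e)$. Both sets of residuals have zero node sums, so

$$
\sum_{e\ni v}W_eh_e=\sum_{e\ni v}u_e\quad\text{for all }v.\tag{10}
$$

Lemma 5 with $r=3$ and Minkowski's inequality now give

$$
\mathrm E\|h\|_{(3)}^3\le C\Omega_g .\tag{11}
$$

Here the complement of $\mathcal G\cap\mathcal G^g$ contributes only $O(N^{-10})$, because $h$ is bounded.

*Step 3: the linear part of $b$.* For $e\in g$, the variable $\zeta_e$ has mean zero and is independent of $\widehat f^g$. Hence $\mathrm E\zeta_e\widehat f_e=\mathrm E\zeta_eh_e$. By the Cauchy–Schwarz and Hölder inequalities and (11),

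$$
\frac1{N^2}\sum_{e\in g}|\mathrm E\zeta_e\widehat f_e|^2\le\frac CN\sum_v\omega_{gv}\mathrm E|h_v|^2\le C\Omega_g^{1/3}\big(\mathrm E\|h\|_{(3)}^3\big)^{2/3}\le C\Omega_g .
$$

Summing over $g$ and adding Step 1 proves the first part of (9).

*Step 4: fluctuations.* On $\mathcal G\cap\mathcal G^g$, let $\chi^k$ be the normalized solution of $\sum_{e\ni v}W_e\chi_e^k=\sum_{e\ni v}W_e\tilde x_{ek}$. We have

$$
W_e=(\mathrm EY_e)V_e+\zeta_eV_e+O(\nu_N)Y_e .
$$

Therefore (6), (G3) and Lemma 5 give $\|\chi^k\|_{(\infty)}\le C\nu_N$ for every $k$. The definition of $\chi^k$ and (10) imply

$$
\sum_e\tilde x_{ek}'W_eh_e=\sum_e(\chi_e^k)'W_eh_e=\sum_e(\chi_e^k)'u_e .
$$

It follows that $S_k-S_k^g=N^{-2}\sum_{e\in g}(\tilde x_{ek}-\chi_e^k)'u_e$. Since $u_e=\xi_e-\xi_e^g+O(\nu_N)(Y_e+Y_e^g)$,

$$
\|U-U^g\|_\infty\le C\nu_NN^{-2}\sum_{e\in g}(Y_e+Y_e^g).
$$

Outside $\mathcal G\cap\mathcal G^g$, use $\|U\|_\infty\le C\tau\le CN$ and the same bound for $U^g$. There are at most $N^2$ clusters, so $\mathcal V(U)\le C\nu_N^2H+O(N^{-6})=o(H)$. ∎

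## Appendix C: Proofs of the Upper Bounds

**Proof of Theorem 1.** We verify the conditions of Lemma 4 with a fixed $M$ and $\epsilon=o_P(1)$.

*Condition (a).* By Proposition 1, Lemma 6 and Assumption 4, with probability approaching one,

$$
|S_k+\mathrm EU_k|\le\lambda_k/c_\lambda+o(\lambda)\le\lambda_k-c\lambda\quad\text{for all }k.
$$

Since $DH\le\bar s\lambda^2$, (6), (9) and Lemma 2 give

$$
|w'\mathrm EU|\le C\sqrt{DH}\sqrt{w'\Sigma w}\le C\lambda\sqrt{\bar s}\,\|w\|_2+o(\lambda)\|w\|_1 .\tag{12}
$$

Together these prove (a).

*Condition (b).* Let $\psi(u)=\min(|u|^2,1)$. On $\mathcal G$, for all $u\in\mathbb V$,

$$
\ell_e(\widehat f_e+u)-\ell_e(\widehat f_e)+r_e'u\ge c_1Y_e\psi(u)/2 .
$$

For $|u|\le1$ this follows from Taylor's formula, and for larger $u$ from convexity. Since $r$ has zero node sums,

$$
\mathcal D(w)\ge c\inf_fN^{-2}\sum_eY_e\psi(x_ew+f_e).
$$

Because $\Delta_\theta f=0$, we have $\psi(\Delta_\theta xw)\le4\sum_{e\in\theta}\psi(x_ew+f_e)$ for every $f$. Each pair lies in at most $4N^2$ tetrads. If $\|w\|_1\le1$, then $\psi(\Delta_\theta xw)\ge c|\Delta_\theta xw|^2$. Hence $\mathcal D(w)\ge c\,w'\Gamma_2w$, where

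$$
\Gamma_2=\frac1{N^4}\sum_\theta\Big(\prod_{e\in\theta}\min(Y_e,1)\Big)(\Delta_\theta x)'(\Delta_\theta x).
$$

By admissibility, each product has mean in $[c,1]$. So $\Gamma_2$ is regular by Lemma 3, and Lemma 2 gives (b).

*Condition (c)* follows from (7) and Lemma 2. ∎

**Proof of Proposition 2.** By Lemma 8, $\check\mu_e=Y_e\pi_e(u_e)$ with $\max_e|u_e|=o_P(1)$. Hence $y_e-\check\mu_e=\xi_e+o_P(1)Y_e$ uniformly. These residuals lie in $\mathbb V$, so pair constants in $\check x$ do not affect $\widehat\sigma_k$.

Up to such constants, $\check x_{ek}=\tilde x_{ek}-\chi_e^k$, where $\chi^k$ is defined as in Step 4 of Appendix B.4 with $W_e=Y_eV_e(u_e)$. The argument there gives $\max_k\|\chi^k\|_{(\infty)}=o_P(1)$. Therefore

$$
\max_k\Big|\widehat\sigma_k-\Big(\sum_g(S_{gk}^0)^2\Big)^{1/2}\Big|\le\frac{o_P(1)}{N^2}\Big(\sum_g\Big(\sum_{e\in g}Y_e\Big)^2\Big)^{1/2}=o_P(\sqrt H).
$$

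Lemma 6 gives the first claim. The second follows from $\Phi^{-1}(1-\rho_N/(2p))\sim\sqrt{2L}$ and $c\sqrt H\le\sigma_k\le C\sqrt H$. For the last claim, the proof of Theorem 1 verifies the conditions of Lemma 4 with $\lambda'$ in place of both $\lambda$ and $\lambda_k$. ∎

**Proof of Theorem 3.** We first bound a generic score. Let $Z\in\mathbb R^p$ have mean zero and $\mathcal V(Z)\le CH$. Lemma 1 with $r=2L_s$ gives $\mathrm E\|Z\|_r^2\le Cs^{2/r}HL_s$. By Markov's inequality, $\|2Z/\lambda_0\|_r^r\le s$ except with probability $CHL_s/\lambda_0^2$. On that event, the coordinates with $|Z_k|>\lambda_0/2$ have sum of squares at most $s\lambda_0^2/4$. Hence

$$
|Z'w|\le\tfrac12\lambda_0\|w\|_1+\tfrac12\lambda_0\sqrt s\,\|w\|_2\quad\text{for all }w.\tag{13}
$$

We apply Lemma 4 with $(s,\lambda_0)$ in place of $(\bar s,\lambda)$.

(i) Let $Q(\delta)$ be the unpenalized part of (3) at $\beta^0+\delta$. Combining the terms $(t,t')$ and $(t',t)$ gives

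$$
-\nabla Q(0)=\frac1{N^4}\sum_\theta\sum_{t<t'}\ddot x_{\theta tt'}\,\frac{P_{\theta tt'}-\exp(\ddot x_{\theta tt'}'\beta^0)P_{\theta t't}}{1+\exp(\ddot x_{\theta tt'}'\beta^0)} .
$$

This has mean zero by (2). Independence gives $\mathrm EP_{\theta tt'}\ge c$ and $\mathrm EP_{\theta tt'}^2\le C$. Lemma 3(ii) and (13) yield (a).

Let $\Gamma_3=N^{-4}\sum_\theta\sum_{t\ne t'}P_{\theta tt'}\ddot x_{\theta tt'}\ddot x_{\theta tt'}'$. Since

$$
\sum_{t\ne t'}\ddot x_{\theta tt'}\ddot x_{\theta tt'}'=2T(\Delta_\theta x)'(\Delta_\theta x),
$$

Lemma 3 shows that $\Gamma_3$ is regular. The Hessian of $Q$ is everywhere at most $\Gamma_3/4$. By (2), $|\ddot x_{\theta tt'}'\beta^0|\le C$, so the Hessian is at least $c\Gamma_3$ on $\|\delta\|_1\le1$. Lemma 2 gives (b) and (c).

Subsampling preserves all the means used here, and the bounds on $\mathcal V$ hold by Lemma 3(ii).

(ii) Conditions (b) and (c) follow as in Theorem 1, with Lemma 2 applied to $s$. On $\mathcal G$, $S=Z-\mathrm EU$ with $Z=S^0-U+\mathrm EU$. This $Z$ has mean zero, and $\mathcal V(Z)\le CH$ by (9), so (13) applies.

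We may assume $\lambda_0^2\ge HL_s$, since otherwise the probability bound is vacuous. Then $DH\le Cs\lambda_0^2$, and (12) holds with $(s,\lambda_0)$. This proves (a). ∎

## Appendix D: Proofs of the Lower Bounds

**Proof of Theorem 2.** Put $A=N^{-3}\sum_{g,v}n_{gv}^2$, so that $A^2=D_0H$ and $A/\lambda\to\infty$. Let $J=\lfloor c_2A^2/\lambda^2\rfloor$, where $c_2\le1$ is a small constant chosen below. Then $J\to\infty$ and $J\le\min(p,2\bar s)$.

*Step 1: the model.* Let $a_g$ and $\varepsilon_g$ be independent uniform signs. Given these, let $z_{gk}$ be independent signs with mean $a_g/\sqrt J$ for $k\le J$ and mean zero for $k>J$. For $e\in g$, set

$$
x_{e1k}=0,\quad x_{e2k}=\frac{1+z_{gk}}2,\qquad y_{e1}=1+\frac{(a_g-1)\varepsilon_g}4,\quad y_{e2}=1+\frac{(a_g+1)\varepsilon_g}4 .
$$

Given $(a,z)$, this is model (1) with $\beta^0=0$ and $\mu=1$. It satisfies Assumption 1 for large $q$.

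We show that the required properties hold on an event, not depending on the penalty, whose joint probability approaches one. Fubini's theorem then supplies non-random $(a,z)$ for which its conditional probability also approaches one.

We regard cluster variables as arrays on pairs and write $\langle u,u'\rangle=N^{-2}\sum_eu_eu_e'$. Let $\Pi$ be the orthogonal projection on sums of exporter and importer effects. By Lemma 5, $\|\Pi u\|_\infty\le C\max_v|\bar u_v|$. Hoeffding's inequality and $d\log(pN)=o(N)$ then give

$$
\|\Pi a\|_\infty+\max_k\|\Pi z_k\|_\infty=o_P(1).\tag{14}
$$

*Step 2: the design.* We have $\Sigma_{kl}=\langle z_k,(I-\Pi)z_l\rangle/8$. The vectors $(z_{gk})_k$ are independent and identically distributed over $g$, with mean zero. Their covariance matrix $\Psi$ has eigenvalues in $[1/2,2]$. Hence

$$
\mathrm E\Sigma=\tfrac18\Psi\,\mathrm E\langle a,(I-\Pi)a\rangle=(\tfrac18+o(1))\Psi .
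$$

Since $\Pi$ is bounded in the supremum norm, $\mathcal V(\Sigma)\le CH$. Lemma 1 gives $\|\Sigma-\mathrm E\Sigma\|_\infty=O_P(\sqrt{H\log2p})$. Assumption 3 thus holds for any $m$ with $m/\bar s\to\infty$ and $m\lambda\to0$.

Also, $S^0_k=\langle(I-\Pi)z_k,\varepsilon\rangle/8$. By (14), $\sigma_k=(1/8+o_P(1))\sqrt H$ uniformly. This proves (i).

*Step 3: the bias.* Let $f=\widehat f_{\cdot2}-\widehat f_{\cdot1}$, and let $\Lambda$ be the logistic function. Since $Y_e=2+a_e\varepsilon_e/2$, the second-period residual is

$$
r_e=\frac{\varepsilon_e}4-Y_e\Big(\Lambda(f_e)-\frac12\Big)=\frac{\varepsilon_e}4-\frac{f_e}2-\frac{a_e\varepsilon_ef_e}8+O(|f_e|^3).
$$

It is bounded, depends only on $(a,\varepsilon)$, and satisfies $\Pi r=0$.

The variable $N^{-1}\sum_v\bar\varepsilon_v^2$ has mean $A$. Changing $\varepsilon_g$ moves it by at most $8n_g/N^2$, so it equals $A+O_P(\sqrt H)=A(1+o_P(1))$.

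By the proof of Lemma 8, $f$ solves a symmetric linear system with right side $\bar\varepsilon/4$. Because flows are bounded, the eigenvalues of this system on normalized arrays lie in $[c,C]$. With probability approaching one, therefore,

$$
cA\le\langle\varepsilon,f\rangle=\frac1N\sum_v\bar\varepsilon_vf_v\le CA,\qquad\|f\|_{(2)}^2\le CA,\qquad\|f\|_{(\infty)}=o(1).
$$

Put $X=\langle a,r\rangle=\langle a-\Pi a,r\rangle$. Using $a_e^2=1$ and $\langle a-\Pi a,f\rangle=0$,

$$
X=\tfrac14\langle a-\Pi a,\varepsilon\rangle-\tfrac18\langle\varepsilon,f\rangle+\tfrac18\langle u,f\rangle+o_P(A),\qquad u_e=a_e(\Pi a)_e\varepsilon_e .
$$

The first term is $O_P(\sqrt H)=o_P(A)$. The third is $o_P(A)$ by the Cauchy–Schwarz inequality and (14), because $\mathrm E[N^{-1}\sum_v\bar u_v^2\mid a]\le\|\Pi a\|_\infty^2A$. Hence $cA\le-X\le CA$ with probability approaching one. These constants do not depend on $c_2$.

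*Step 4: the estimators.* We have $S_k=\langle z_k,r\rangle/2$. Given $(a,\varepsilon)$, the $S_k$ are independent, with mean $X/(2\sqrt J)$ for $k\le J$ and zero otherwise. Each is a sum of independent terms bounded by $Cn_g/N^2$. By Hoeffding's inequality, with probability approaching one,

$$
\|S\|_\infty\le CA/\sqrt J+C\lambda\le C\lambda/\sqrt{c_2}.\tag{15}
$$

Let $w$ be the unit vector with its first $J$ entries equal to $-1/\sqrt J$. Then $w'S=-X/2+O_P(\sqrt H)\ge cA$, and $w'\Gamma_1w\le Cw'\Sigma w\le C$. By (7), for $t>0$ and any weights $\lambda_k\le M_0\lambda$,

$$
Q(tw)-Q(0)+t\sum_k\lambda_k|w_k|\le-ctA+Ct^2+M_0\sqrt{c_2}\,tA .
$$

Choose $c_2$ small, and let $t$ be a small multiple of $A$. The right side is then at most $-cA^2$. Since $\beta^0=0$, the definitions of the two estimators give

$$
Q(\widetilde\beta)\le Q(\widehat\beta)\le Q(0)-cA^2 .
$$

Convexity gives $Q(\beta)\ge Q(0)-\|S\|_\infty\|\beta\|_1$ for every $\beta$. By (15), both estimators have $L_1$ norm at least $cA^2/\lambda=c(D_0/L)\lambda$. ∎

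**Proof of Proposition 3.** We reduce the problem to a Gaussian regression and use the standard argument based on Fano's inequality.

Take $T=2$ and the regressors of the preceding proof, now with all $z_{gk}$ independent uniform signs. The argument of Step 2 gives Assumption 3 with $s$ in place of $\bar s$. By Lemma 1 and $1/G\le CH$, the entries of $G^{-1}\sum_gz_gz_g'-I$ are $o_P(1/s)$. We can therefore fix a design that also satisfies $\sum_g(z_g'w)^2\le2G\|w\|_2^2$ for all $2s$-sparse $w$.

For $e\in g$, let

$$
y_{e1}=1,\qquad y_{e2}=\exp(z_g'\beta/2+\varepsilon_g-1/2),
$$

with independent standard normal $\varepsilon_g$. This is model (1) with a common time effect.

By Massart (2007, Lemma 4.10), there is a family of at least $\exp(csL_s)$ subsets of $\{1,\dots,p\}$ of size $s$ whose pairwise symmetric differences have size at least $s/2$. Let $\beta$ range over their indicator vectors multiplied by $t=c_3\sqrt{L_s/G}$. Since $st\to0$, all these models satisfy Assumption 1.

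The Kullback–Leibler divergence between two of them is

$$
\tfrac18\sum_g\big(z_g'(\beta-\beta')\big)^2\le c_3^2sL_s/2 .
$$

We have $sL_s\to\infty$. For small $c_3$, Fano's inequality shows that every rule for identifying the model errs with probability at least $1/2$ in one of them. The coefficient vectors are at least $st/2$ apart in $L_1$, so every estimator has error at least $st/4$ with that probability in one of the models. ∎
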